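# Optimal Composite DNA Alphabets from Combinatorial Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite DNA symbol is a distribution over $q$ base letters, and it is read by drawing $n$ independent samples. This paper studies how to choose $m$ symbols so as to maximize the minimum or the average decoding probability. For general $q$, Cohen and Yaakobi solved this problem when $m\le q+1$ and when $m$ is at least the number of possible observations. We treat the sizes in between, for every $n\ge2$. First, we prove a lower bound on the error that is attained exactly when a certain design exists. As a result, Steiner systems of strength two give alphabets that are optimal for all $n\ge2$ at once. Second, we determine the optimal error for all $m>q$ up to a factor that depends only on $n$. Third, we find optimal DNA alphabets of sizes nine and ten under the minimum criterion. Lastly, we reduce the binary problem under the average criterion to an explicit dynamic program.

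## I. Introduction

Writing is the expensive step in DNA storage, so each synthesis cycle should carry as much information as possible. *Composite symbols* [1], [2] achieve this by placing a mixture of nucleotides at each position of a strand. For example, a position may hold $\mathsf A$ in half of the copies and $\mathsf C$ in the other half. When short motifs are mixed instead of nucleotides [3], the base alphabet can have many more than four letters. In both cases a read reveals one random letter of the mixture, and the mixtures must be distinguishable from a limited number of reads.

Cohen and Yaakobi [4] asked for the best $m$ mixtures of $q$ letters when $n$ reads are available. The case $m\le q$ has no errors. For $m=q+1$ they proved that it is optimal to add the uniform mixture to the $q$ pure letters, which gives worst-case error $q^{1-n}$. They also solved the case $m\ge\binom{n+q-1}{n}$ and treated binary alphabets of size four.

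The average criterion has since appeared as the classical benchmark for multi-copy state discrimination. In that setting, [5] gives an upper bound for $q=2$, with exact values for three symbols or two reads, and [6] relates the problem to the multiplicative Bayes capacity. The mutual information of the same channel was optimized in [7]. Related sampling channels were studied for a growing number of reads in [8]–[10]. To our knowledge, for $q\ge3$ no alphabet with more than $q+1$ symbols was known to be optimal for every $n\ge2$.

This work extends the theorem of [4] from $m=q+1$ to $m=q+k$. We prove that the worst-case error is at least $W^{1-n}$, where
$$W=\min_{r\in\{1,2,\dots\}}\left\{\frac{k-1}{2r}+\frac{q(r+1)}{2k}\right\},$$
and that the average error is at least $\frac km W^{1-n}$. We characterize when these bounds are attained, and show that $W$ is asymptotically the right base for all $k\le q$ as $q\to\infty$. For every $k$ and $q$, we find the optimal error up to a factor depending only on $n$. For DNA, we prove that the four nucleotides and the six equal two-letter mixtures minimize the worst-case error among all ten-symbol alphabets.

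The quantity $kW$ is Roman's bound for the Zarankiewicz problem [11], which concerns families of sets. For $n=2$, the Motzkin–Straus theorem [12] reduces our problem to one about sets. Our contribution is to obtain such bounds for arbitrary distributions and any number of reads. The constructions are classical.

The paper is organized as follows. Sections II and III define the channel and the problem, and Section IV analyzes the maximum likelihood decoder. Section V finds optimal alphabets from designs, and Section VI treats alphabets of arbitrary size. Sections VII and VIII study the DNA and binary alphabets. Two proofs are deferred to the appendices. The coverage depth problem of [4] is not considered here.

## II. The Composite DNA Channel

Throughout the paper $q,n\ge2$, and $[m]=\{1,\dots,m\}$. The elements of $\Sigma_q=[q]$ are called *letters*. A *composite symbol* is a distribution $p$ on $\Sigma_q$. The $q$ point masses are the *base symbols*, and their set is denoted by $E_q$.

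For a nonnegative vector $a\in\mathbb R^q$ and a word $x$ over $\Sigma_q$, denote $a(x)=\prod_t a_{x_t}$. The empty word has value $1$. When $p$ is transmitted, the $n$ reads form the word $x\in\Sigma_q^n$ with probability $p(x)$. As in [4], the receiver uses the *observed distribution* of $x$, that is, the frequency of each letter.

## III. Optimal Composite Alphabets

An *$(m,q)$-composite code* is a list $p_1,\dots,p_m$ of composite symbols, where $p_j=(p_{j1},\dots,p_{jq})$. A *decoder* is a function of the observed distribution. Equivalently, it is a map $\mathcal D:\Sigma_q^n\to[m]$ that is invariant under permutations of the reads. The error probability of the $j$-th symbol is
$$\varepsilon_j=\sum_{x:\,\mathcal D(x)\ne j}p_j(x).$$
The two figures of merit are $f_{\min}=1-\max_j\varepsilon_j$ and $f_{\rm avg}=1-\frac1m\sum_j\varepsilon_j$.

**Problem 1** ([4]). Find the maxima $\mathrm{VAL}^n_{\min}(m,q)$ and $\mathrm{VAL}^n_{\rm avg}(m,q)$ of $f_{\min}$ and $f_{\rm avg}$ over all codes and decoders, and find codes that attain them.

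Allowing repeated symbols makes these maxima exist, and by continuity it does not change the suprema. For $m=q+k$ with $k\ge1$, denote
$$\mathrm{ERR}^n_{\min}(k,q)=1-\mathrm{VAL}^n_{\min}(m,q),\qquad 
\mathrm{ERR}^n_{\rm avg}(k,q)=\frac mk\big(1-\mathrm{VAL}^n_{\rm avg}(m,q)\big).$$
A statement about $\mathrm{ERR}^n(k,q)$ applies to each of these two quantities.

A symbol is *free* if the decoder never returns it on a constant word $(i,\dots,i)$. There are $q$ constant words, so at least $k$ symbols are free. In the converse proofs we number $k$ of them as $p_1,\dots,p_k$ and denote
$$S=\varepsilon_1+\dots+\varepsilon_k.$$
A lower bound on $S/k$ for all codes and decoders is then a lower bound on $\mathrm{ERR}^n(k,q)$.

## IV. Analysis of the Maximum Likelihood Decoder

The *maximum likelihood decoder* (MLD) returns an index that maximizes $p_j(x)$. All our constructions have distinct symbols and use the MLD, with any rule for ties. Hence the results of Sections V–VII also hold if the decoder is required to be the MLD.

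For a family $\mathcal A$ of subsets of $\Sigma_q$, let $\mathcal C(\mathcal A)$ consist of $E_q$ and the uniform distributions on the members of $\mathcal A$. The next lemma evaluates these codes.

**Lemma 1.** Let $2\le t\le\min\{n,w\}$. Suppose that the members of $\mathcal A$ have size $w$ and that any two share fewer than $t$ letters. Under the MLD for $\mathcal C(\mathcal A)$, the base symbols have error $0$ and the other symbols have error at most $n^nw^{t-1-n}$. If $t=2$, the latter error is exactly $w^{1-n}$.

*Proof.* A constant word is decoded to its base symbol, which is the only symbol giving it likelihood $1$. A word with at least $t$ distinct letters has positive likelihood under at most one symbol. The probability of seeing fewer than $t$ letters of a set of size $w$ is at most
$$\binom w{t-1}\Big(\frac{t-1}w\Big)^n\le n^nw^{t-1-n}.$$
For $t=2$, the errors are precisely the $w$ constant words. ∎

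We will use the Reed–Solomon families of Kautz and Singleton [13]. Let $\nu$ be a prime with $t\le w\le\nu$ and $w\nu\le q$. Restrict the $\nu^t$ polynomials of degree less than $t$ over $\mathbb F_\nu$ to $w$ fixed points. Their graphs are sets of size $w$ on $w\nu$ letters, and any two share fewer than $t$ letters.

We now turn to lower bounds. For nonnegative vectors $a_1,\dots,a_K\in\mathbb R^q$ and $N\ge1$, denote
$$L_N(a_1,\dots,a_K)=\sum_{x\in\Sigma_q^N}\Big(\sum_ja_j(x)-\max_ja_j(x)\Big).$$
For distributions, this is the sum of the MLD error probabilities. Write $a_j\wedge a_l$ for the coordinatewise minimum, and define the *overlap*
$$o_{jl}=\sum_i\min\{a_{ji},a_{li}\}.$$

At each letter $i$, order the indices by decreasing $a_{ji}$, breaking ties by index. Write $l\prec_i j$ if $l$ precedes $j$. The *rank* $\rho_{ji}$ is the number of indices that precede $j$. For $a_{ji}>0$, define
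$$h_{ji}=\begin{cases}a_{ji},&\rho_{ji}=0,\\ \max_{l\prec_i j}o_{jl},&\rho_{ji}\ge1,\end{cases}
\qquad z_{ji}=\frac{a_{ji}}{h_{ji}}.$$
For $a_{ji}=0$, set $z_{ji}=0$ and omit the entry from sums involving $h_{ji}$. If $l\prec_i j$, then $o_{jl}\ge a_{ji}$. Therefore $h_{ji}\ge a_{ji}$ and $0\le z_{ji}\le1$.

The following lemma is our main tool. Its first part is the counting inequality satisfied by the incidence matrix of sets that pairwise share at most one letter. Its second part is an ordered union bound in the spirit of Hunter [14].

**Lemma 2.** It holds that

1. $\displaystyle\sum_{j,i}\rho_{ji}z_{ji}\le\binom K2$,
2. $\displaystyle L_N(a_1,\dots,a_K)\ge\sum_{j,i:\ \rho_{ji}\ge1}a_{ji}h_{ji}^{N-1}$.

*Proof.* (1) For every pair $\{j,l\}$ and letter $i$, charge to the pair the $z$-value of whichever index comes later at $i$. The total charge is $\sum\rho_{ji}z_{ji}$. A nonzero charge at $i$ is at most $\min\{a_{ji},a_{li}\}/o_{jl}$. Hence every pair is charged at most $1$.

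(2) For nonnegative numbers $b_1,\dots,b_K$, induction on $K$ gives
$$\sum_jb_j-\max_jb_j=\sum_{j\ge2}\min\Big\{b_j,\max_{l<j}b_l\Big\}.$$
Apply this identity to each word $x=(i,y)$, with the order $\prec_i$ of its first letter. A positive entry $(j,i)$ with $\rho_{ji}\ge1$ contributes
$$\sum_{y\in\Sigma_q^{N-1}}\min\Big\{a_{ji}a_j(y),\max_{l\prec_i j}a_{li}a_l(y)\Big\}
\ \ge\ a_{ji}\sum_y\max_{l\prec_i j}(a_j\wedge a_l)(y)
\ \ge\ a_{ji}h_{ji}^{N-1}.\tag{1}$$
The first step uses $a_{li}\ge a_{ji}$. The second uses $\sum_y(a_j\wedge a_l)(y)=o_{jl}^{N-1}$. ∎

## V. Optimal Alphabets from Designs

Given $k$ and $q$, let $r$ be the least positive integer with $qr(r+1)\ge k(k-1)$, and denote
$$W=W(k,q)=\frac{k-1}{2r}+\frac{q(r+1)}{2k}.$$
Comparing consecutive integers shows that this $r$ attains the minimum in Section I. We have $W(1,q)=q$, and for $k\ge2$ the AM–GM inequality gives $W>\sqrt{q/2}$. In particular, $W>1$.

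A family of $k$ subsets of $\Sigma_q$ is *balanced* if its members have equal size, any two share exactly one letter, and every letter lies in $r$ or $r+1$ members. For $d\in\{r,r+1\}$ it holds that $\binom d2=rd-\binom{r+1}2$. Summing over the letters shows that the common size $w$ satisfies
$$\binom k2=rkw-q\binom{r+1}2,\tag{2}$$
that is, $w=W$.

The next theorem contains the theorem of [4] on $m=q+1$ as the case $k=1$.

**Theorem 1.** For all $k\ge1$ and $q,n\ge2$,
$$\mathrm{ERR}^n(k,q)\ge W^{1-n}.$$
Under either criterion, equality holds if and only if a balanced family $\mathcal A$ exists, and then $\mathcal C(\mathcal A)$ is optimal. If equality holds and $r\ge2$, every optimal code contains the uniform distributions of a balanced family.

*Proof.* Apply the definitions of Section IV to the free symbols $p_1,\dots,p_k$. These symbols are decoded only from nonconstant words, so
$$k-S\le\sum_{x\text{ nonconstant}}\max_{j\le k}p_j(x)=k-L_n(p_1,\dots,p_k)-\sum_i\max_{j\le k}p_{ji}^n.$$
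The last sum equals the sum of $p_{ji}h_{ji}^{n-1}$ over the entries of rank zero. By Lemma 2(2),
$$S\ge\sum_{j,i}p_{ji}h_{ji}^{n-1}=\sum_{j,i}z_{ji}h_{ji}^n.$$
Denote $Z=\sum_{j,i}z_{ji}$. Since $\sum z_{ji}h_{ji}=k$, Jensen's inequality gives
$$S\ge Z\,(k/Z)^n=k\,(Z/k)^{1-n}.\tag{3}$$
Each rank occurs once at each letter, and $0\le z_{ji}\le1$. Hence Lemma 2(1) gives
$$rZ=\sum_{j,i}\rho_{ji}z_{ji}+\sum_{j,i}(r-\rho_{ji})z_{ji}\le\binom k2+q\binom{r+1}2=rkW.\tag{4}$$
Together, (3) and (4) show that $S\ge kW^{1-n}$.

If $\mathcal A$ is balanced, then $\mathcal C(\mathcal A)$ attains the bound by (2) and Lemma 1. The necessity of a balanced family and the last assertion are proved in Appendix A. ∎

A Steiner system $S(2,b,k)$ is a family of $b$-element blocks on $k$ points in which every pair of points lies in exactly one block. By Wilson's theorem [15], for fixed $b$ such a system exists for every sufficiently large $k$ with $(b-1)\mid(k-1)$ and $b(b-1)\mid k(k-1)$. The following corollary lists cases in which Problem 1 is now solved.

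**Corollary 1.** For every $n\ge2$ it holds that
$$\mathrm{VAL}^n_{\min}(q+k,q)=1-w^{1-n},\qquad \mathrm{VAL}^n_{\rm avg}(q+k,q)=1-\frac{k}{q+k}\,w^{1-n}$$
in each of the following cases.

1. $q=kw-\binom k2$ for an integer $w\ge\max\{2,k-1\}$.
2. An $S(2,b,k)$ with $k>b\ge2$ exists, $q=\frac{k(k-1)}{b(b-1)}$, and $w=\frac{k-1}{b-1}$.

*Proof.* In the first case $r=1$. Give every pair of sets its own common letter, and give every set $w-k+1$ private letters. In the second case $r=b-1$. Take the blocks as letters, and associate with each point the set of blocks through it. Both families are balanced. ∎

**Example 1.** Let $k=q=\nu^2+\nu+1$ with $\nu\ge2$. Then $r=\nu$ and $W=\nu+1$, and the balanced families are the line sets of projective planes of order $\nu$. Thus, for any given $n\ge2$, it holds that $\mathrm{VAL}^n_{\min}(2q,q)=1-(\nu+1)^{1-n}$ if and only if such a plane exists. An exact solution of Problem 1 for all parameters would therefore decide the existence of projective planes.

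Even without a balanced family, $W$ is asymptotically correct for all $m\le2q$. The proof is in Appendix B.

**Corollary 2.** For every $\gamma\in(0,1)$ there is $q_0$ such that for all $q\ge q_0$, $1\le k\le q$ and $n\ge2$,
$$W^{1-n}\le\mathrm{ERR}^n(k,q)\le\big((1-\gamma)W\big)^{1-n}.$$

## VI. Alphabets of Arbitrary Size

For larger $k$, it can pay to let supports share several letters. Denote $R_t=\max\{k^{1/t},\sqrt q\}$ and
$$\Delta=\min\left\{1,\ \Big(\frac kq\Big)^{n-1},\ \min_{2\le t\le n}\Big(\frac{R_t}q\Big)^{n-t+1}\right\}.$$
The next theorem shows that $\Delta$ is the optimal error, up to a factor independent of $k$ and $q$. It is informative when $q$ is large compared with $n$.

**Theorem 2.** Let $\lambda=\frac1{3(n+1)^n}$. For all $k\ge1$ and $q,n\ge2$,
$$\lambda^n\Delta\le\mathrm{ERR}^n(k,q)\le(4n)^n\Delta.$$

*Proof.* We start with the upper bound. Any code containing $E_q$ gives $\mathrm{ERR}^n(k,q)\le1$. If $q\ge2k$, take $k$ disjoint sets of size $\lfloor q/k\rfloor$. Lemma 1 gives the bound $(2k/q)^{n-1}$, which is trivial if $q<2k$.

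For $2\le t\le n$, choose a prime $\nu\in[R_t,2R_t]$ and let $w=\lfloor q/\nu\rfloor$. Then $w\le\nu$ and $\nu^t\ge k$. If $w\ge t$, then $w\ge q/(4R_t)$, and $k$ members of a Reed–Solomon family give error at most $(4n)^n(R_t/q)^{n-t+1}$. If $w<t$, then $R_t/q>1/(2n)$ and this bound exceeds $1$.

For the lower bound, we show that $S\ge\lambda^nk\Delta$. Denote
$$\theta_0=\infty,\qquad\theta_t=\lambda k^{1/t}/q\quad(1\le t\le n),\qquad\theta_{n+1}=0.$$
The free symbols have total mass $k$. Hence, for some $s\in\{0,\dots,n\}$, their entries in $(\theta_{s+1},\theta_s]$ have total mass at least $k/(n+1)$. Obtain $a_j$ from $p_j$ by replacing all other entries with zero, and let $\mu_j=\sum_ia_{ji}$.

If $s=0$, the constant words give
$$S\ge\sum_{j,i}a_{ji}^n\ge\frac k{n+1}\,\theta_1^{n-1}\ge\lambda^nk\Delta.$$

Assume now that $s\ge1$. Let $d=n-s$ and $\delta=\max\{\theta_{s+1},\lambda/\sqrt q\}$. We claim that every $G\subseteq[k]$ satisfies
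$$L_{d+1}\big((a_j)_{j\in G}\big)\ge\delta^d\Big(\sum_{j\in G}(\mu_j-\lambda)-q\theta_s\Big),\tag{5}$$
where the left side is $0$ for empty $G$.

To prove the claim, let $K=|G|\ge1$, and define ranks and $z$-values within $G$. For every real $\tau>0$, Lemma 2(1) gives
$$\tau\sum_{\rho_{ji}\ge1}z_{ji}\le\binom K2+q\sum_{\rho\ge1}\max\{\tau-\rho,0\}\le\frac{K^2+q\tau^2}2.$$
Taking $\tau=K/\sqrt q$ yields $\sum_{\rho_{ji}\ge1}z_{ji}\le K\sqrt q$.

Consider the positive entries with $\rho_{ji}\ge1$ and $h_{ji}<\delta$. If $\delta=\theta_{s+1}$ there are none, since $h_{ji}\ge a_{ji}>\theta_{s+1}$. Otherwise their total mass is at most $\delta K\sqrt q=\lambda K$. The entries of rank zero have total mass at most $q\theta_s$. Every remaining positive entry contributes at least $a_{ji}\delta^d$ in Lemma 2(2). This proves (5).

Next, we condition on the first $s-1$ reads. For $v\in\Sigma_q^{s-1}$ and $u>0$, let $G_{v,u}=\{j\in[k]:a_j(v)>u\}$. Note that $a_j(v)\le T$, where $T=\theta_s^{s-1}$. Each word is decoded to only one index, so
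$$S\ge\sum_v\sum_{j\le k}a_j(v)\sum_{y:\,\mathcal D(v,y)\ne j}a_j(y)\ge\sum_v\int_0^TL_{d+1}\big((a_j)_{j\in G_{v,u}}\big)\,du.$$
By (5) and the identity $\sum_va_j(v)=\mu_j^{s-1}$, we get
$$S\ge\delta^d\Big(\sum_j\mu_j^{s-1}(\mu_j-\lambda)-(q\theta_s)^s\Big).$$
Convexity gives $\sum_j\mu_j^s\ge k(n+1)^{-s}\ge3\lambda k$. Moreover, $\mu_j\le1$ and $(q\theta_s)^s=\lambda^sk\le\lambda k$. Therefore $S\ge\lambda k\delta^d$.

If $s=n$, this reads $S\ge\lambda k$. Otherwise, for $t=s+1$ we have $\delta=\lambda R_t/q$ and $d=n-t+1\le n-1$. In both cases $S\ge\lambda^nk\Delta$. ∎

**Example 2.** For $n=5$, the optimal worst-case error is $\Theta(q^{-2})$ throughout $\sqrt q\le k\le q$, and $\Theta(q^{-3/2})$ throughout $q^{5/4}\le k\le q^{3/2}$. Within each range, additional symbols cost only a constant factor.

## VII. Results for the DNA Alphabet

For $q=4$ and $k=6$, Theorem 1 has $W=13/6$, whereas the two-letter mixtures have supports of size $2$. We close this gap under the minimum criterion by attaching a vector to each symbol separately. The AM–GM step in the next proof is the one behind the Collatz–Wielandt bound for symmetric nonnegative tensors; see [16] for that bound.

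**Lemma 3.** Fix a code and a decoder. One can assign to every free symbol $p_j$ a nonzero vector $\zeta_j\in[0,1]^q$ such that

1. $\varepsilon_j\ge\big(\sum_i\zeta_{ji}\big)^{1-n}$,
2. $\langle\zeta_j,\zeta_l\rangle\le1$ for all distinct free indices $j,l$.

*Proof.* For $p_{ji}>0$, define $\eta_{ji}\ge0$ so that $\eta_{ji}^{n-1}$ is the error probability of $p_j$ given that the first read is $i$. The word $(i,\dots,i)$ is an error, so $\eta_{ji}\ge p_{ji}$. Let $\zeta_{ji}=p_{ji}/\eta_{ji}$, and let $\zeta_{ji}=0$ outside the support of $p_j$.

Summing over this support gives $\sum_i\zeta_{ji}\eta_{ji}=1$ and $\sum_i\zeta_{ji}\eta_{ji}^n=\varepsilon_j$. Jensen's inequality proves the first part.

For the second part, let $u_i=\zeta_{ji}\zeta_{li}$ and $U=\sum_iu_i$. Sums over letters below are restricted to $u_i>0$. For every word $x$ with $p_j(x)>0$, the AM–GM inequality gives
$$u(x)=p_j(x)\prod_{t=1}^n\frac{u_{x_t}}{p_{jx_t}}\le\frac{p_j(x)}n\sum_{t=1}^n\Big(\frac{u_{x_t}}{p_{jx_t}}\Big)^n.$$
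All other words have $u(x)=0$. Since $\mathcal D$ is permutation invariant, the error probability given that the $t$-th read is $i$ equals $\eta_{ji}^{n-1}$ for every $t$. Hence
$$\sum_{x:\,\mathcal D(x)\ne j}u(x)\le\sum_ip_{ji}\eta_{ji}^{n-1}\Big(\frac{u_i}{p_{ji}}\Big)^n=\sum_iu_i^n\zeta_{ji}^{1-n}.$$

The same inequality holds for $l$. Every word is an error for at least one of $j,l$, and a constant word is an error for both. Adding the two inequalities gives
$$U^n+\sum_iu_i^n\le\sum_iu_i^n\big(\zeta_{ji}^{1-n}+\zeta_{li}^{1-n}\big).$$
For $a,b\ge1$ it holds that $a+b-1\le ab$. Therefore
$$U^n\le\sum_iu_i^n(\zeta_{ji}\zeta_{li})^{1-n}=U,$$
and so $U\le1$. ∎

The next theorem combines Lemma 3 with the linear dependence argument behind Rankin's bound for spherical codes [17].

**Theorem 3.** Let $q,n\ge2$. For every code and decoder, at most $2q$ symbols have error smaller than $q^{(1-n)/2}$. Consequently, if $q=\nu^2$ for a prime power $\nu$ and $2q+1\le m\le2q+\nu$, then
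$$\mathrm{VAL}^n_{\min}(m,q)=1-\nu^{1-n}.$$
This value is attained by $\mathcal C(\mathcal A)$, where $\mathcal A$ consists of any $m-q$ lines of the affine plane $\mathbb F_\nu^2$.

*Proof.* Suppose that $2q+1$ symbols have error smaller than $q^{(1-n)/2}$. At least $q+1$ of them are free, and by Lemma 3(1) their vectors have coordinate sums greater than $\sqrt q$.

These vectors are nonnegative, nonzero and linearly dependent. Hence there are disjoint nonempty index sets $A,B$ and positive coefficients such that
$$v:=\sum_{j\in A}\alpha_j\zeta_j=\sum_{l\in B}\beta_l\zeta_l.$$
Let $\alpha=\sum_j\alpha_j$ and $\beta=\sum_l\beta_l$. Lemma 3(2) gives $\langle v,v\rangle\le\alpha\beta$. However, $\sum_iv_i$ exceeds both $\alpha\sqrt q$ and $\beta\sqrt q$, so
$$\langle v,v\rangle\ge\frac1q\Big(\sum_iv_i\Big)^2>\alpha\beta,$$
a contradiction.

The affine plane has $q+\nu$ lines of size $\nu$, and any two share at most one point. Lemma 1 completes the proof. ∎

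The lines of $\mathbb F_2^2$ are the six pairs of points, so Theorem 3 applies to DNA.

**Corollary 3.** For every $n\ge2$,
$$\mathrm{VAL}^n_{\min}(9,4)=\mathrm{VAL}^n_{\min}(10,4)=1-2^{1-n}.$$
The nucleotides $\mathsf A,\mathsf C,\mathsf G,\mathsf T$, together with five or all six of the equal mixtures of two nucleotides, form optimal alphabets.

We do not prove that these alphabets are optimal for $f_{\rm avg}$. For $m=6,7,8$, Theorem 1 and Lemma 1 place the optimal worst-case error between $W^{1-n}$ and $2^{1-n}$, with $W=\frac52,\frac73,\frac94$, respectively.

## VIII. Results for the Binary Alphabet

For $q=2$, a more elementary method applies. Identify a symbol with its first coordinate $x\in[0,1]$, and an observation with the count $y\in\{0,\dots,n\}$ of the first letter. For an interval $I=\{a,\dots,b\}\subseteq[n-1]$, define $x_I$ and $g(I)$ by
$$\frac{x_I}{1-x_I}=\Big(\prod_{y\in I}\frac y{n-y}\Big)^{1/|I|},\qquad g(I)=\mathbf P[\mathrm{Bin}(n,x_I)\in I].$$
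Let $\Pi_m$ be the set of partitions of $[n-1]$ into $m-2$ nonempty intervals.

**Theorem 4.** For $3\le m\le n+1$,
$$\mathrm{VAL}^n_{\rm avg}(m,2)=\frac1m\Big(2+\max_{\pi\in\Pi_m}\sum_{I\in\pi}g(I)\Big),$$
and $\{0,1\}\cup\{x_I:I\in\pi\}$ is optimal for any maximizing $\pi$.

Under the MLD, every code with $m$ distinct symbols satisfies $f_{\min}\le\max_{\pi\in\Pi_m}\min_{I\in\pi}g(I)$. For $m=4$, this bound is attained by $\{0,\alpha,1-\alpha,1\}$, where $\alpha=x_{[h]}$ and $h=\lfloor(n-1)/2\rfloor$.

*Proof.* The derivative of $\mathbf P[\mathrm{Bin}(n,x)\in I]$ is
$$n\Big(\tbinom{n-1}{a-1}x^{a-1}(1-x)^{n-a}-\tbinom{n-1}bx^b(1-x)^{n-1-b}\Big).$$
On $(0,1)$ it changes sign only at $x_I$, from positive to negative. Thus $g(I)=\max_x\mathbf P[\mathrm{Bin}(n,x)\in I]$. Extend $g$ by this formula to intervals containing $0$ or $n$, where it equals $1$.

The MLD maximizes $f_{\rm avg}$. For distinct symbols its decoding regions are intervals, since likelihood ratios are monotone in $y$. Splitting an interval does not decrease the sum of the $g$-values, so for an upper bound we may assume that there are $m$ nonempty intervals. The first and last contribute $1$ each, and the others can be enlarged to a member of $\Pi_m$. Conversely, the stated code attains the bound with the regions $\{0\}$, $\{n\}$ and $I\in\pi$, and hence also with the MLD.

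If $f_{\min}>0$, all $m$ regions are nonempty, and the same enlargement proves the second bound. For $m=4$, one member of any $\pi\in\Pi_4$ lies in $[h]$ or in its mirror image $\{n-h,\dots,n-1\}$. The bound is therefore at most $g([h])$. Since $\alpha<\frac12$, the MLD of the stated code assigns these two intervals to $\alpha$ and $1-\alpha$, and it attains $g([h])$. ∎

The maximum in Theorem 4 is computed from the values $g(I)$ by dynamic programming in $O(mn^2)$ steps. For odd $n$, the value of $\alpha$ is the one found in [4]. For even $n$, it corrects the formula in the May 2025 version of [4]. At $n=4$, that formula gives $\alpha\approx0.392$ and $f_{\min}\approx0.352$, whereas $\alpha=\frac14$ gives $\frac{27}{64}$. We do not prove that the bound on $f_{\min}$ is attained for $m>4$.

## Appendix A

*Completion of the proof of Theorem 1.* Suppose that equality holds under one of the criteria, and take an optimal code and decoder. Then $S\le kW^{1-n}$, so all inequalities in (1), (3) and (4) are equalities. This has three consequences.

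- By strict convexity in (3), every positive entry has $h_{ji}=1/W$. Hence $p_{ji}=z_{ji}/W$.
- By (4), $z_{ji}=1$ if $\rho_{ji}<r$, and $z_{ji}=0$ if $\rho_{ji}>r$.
- Every pair is charged exactly $1$ in Lemma 2(1). Hence $o_{jl}=1/W$ for all $j\ne l$.

Call an entry *fractional* if $0<p_{ji}<1/W$. Such an entry has rank $r$.

First let $r\ge2$, and suppose that $p_{ji}$ is fractional. Let $l,l'$ be the first two indices at $i$. Since $p_{li}=p_{l'i}=o_{ll'}=1/W$, the supports of $p_l$ and $p_{l'}$ meet only at $i$. Since $o_{jl'}>p_{ji}$, the supports of $p_j$ and $p_{l'}$ share a letter $i'\ne i$. For $y=(i',\dots,i')$ we get
$$(p_j\wedge p_{l'})(y)>0=(p_j\wedge p_l)(y).$$
But $\sum_y(p_j\wedge p_l)(y)$ already equals $h_{ji}^{n-1}$. So the second inequality in (1) is strict, a contradiction. Thus there are no fractional entries, and $p_1,\dots,p_k$ are the uniform distributions of a balanced family.

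Now let $r=1$. Every letter has at most two positive entries, and the first equals $1/W$. Suppose that $p_{ji}$ is fractional and that $l$ is the first index at $i$.

We claim that $p_l$ has no fractional entry on the common support of $p_j$ and $p_l$. Otherwise $0<p_{li'}<p_{ji'}$ for some $i'$. The word $y=(i',i,\dots,i)$ of length $n-1$ would then satisfy
$$\min\{p_{ji}p_j(y),\,p_{li}p_l(y)\}>p_{ji}^{n-1}p_{li'}=p_{ji}(p_j\wedge p_l)(y),$$
which makes the first inequality in (1) strict.

Since $o_{jl}=1/W$, it follows that the entries of $p_j$ on this common support sum to $1/W$. The common supports for different $l$ are disjoint, and every positive nonfractional entry equals $1/W$. Hence $\sum_ip_{ji}=1$ is an integer multiple of $1/W$. This also holds if $p_j$ has no fractional entries, so $W$ is an integer.

Finally, $r=1$ gives $q=kW-\binom k2$ and $W\ge k-1$. The first construction in the proof of Corollary 1 is therefore a balanced family. ∎

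## Appendix B

We use the theorem of Ray-Chaudhuri and Wilson [18]. For fixed $v$ and every sufficiently large $K\equiv v\pmod{v(v-1)}$, there is an $S(2,v,K)$ whose blocks split into *parallel classes*, each of which partitions the points.

*Proof of Corollary 2.* By Theorem 1 and Lemma 1, it suffices to find $k$ sets of a common size $(1-o(1))W$ that pairwise share at most one letter. This task does not involve $n$. By passing to subsequences, we may assume that $q\to\infty$ and that $r$ is constant or tends to infinity. Note that $W\to\infty$.

If $r=1$, use the first construction of Corollary 1 with $w=\lfloor W\rfloor\ge k-1$. It needs at most $q$ letters.

If $r\to\infty$, then $qr(r-1)<k(k-1)\le qr(r+1)$ gives $k\sim r\sqrt q$ and $W\sim\sqrt q$. By the prime number theorem there is a prime $\nu\ge\sqrt q$ with $\nu\sim\sqrt q$. The Reed–Solomon family with $t=2$ and $w=\lfloor q/\nu\rfloor$ has $\nu^2\ge k$ members, as required.

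Lastly, let $r\ge2$ be constant, so that $k=\Theta(\sqrt q)$. By Wilson's theorem, fix $v>r+1$ for which both $S(2,r,v)$ and $S(2,r+1,v)$ exist. Take an $S(2,v,K)$ with parallel classes, where $k\le K\le k+O(1)$. In $a$ of the classes, replace every block by a copy of $S(2,r,v)$. In the other classes, replace every block by a copy of $S(2,r+1,v)$.

Regard the $q_a$ new blocks as letters, and associate with each point the set of new blocks through it. These $K$ sets have equal size, any two share one letter, and every letter lies in $r$ or $r+1$ sets. By the count in (2), their size is
$$w_a=\frac{K-1}{2r}+\frac{q_a(r+1)}{2K}.$$

As $a$ increases, $q_a$ grows from $\frac{K(K-1)}{r(r+1)}\le q+O(\sqrt q)$ to $\frac{K(K-1)}{r(r-1)}>q$, in steps of $O(\sqrt q)$. Choose $a$ with $q\le q_a\le q+O(\sqrt q)$. Then $w_a=W+O(1)$.

Deleting the letters that come from one parallel class removes at least $K/v$ letters. It shrinks all the sets by the same amount, which is less than $v$. After $O(1)$ such deletions, at most $q$ letters remain and the common size is still $W+O(1)$. Any $k$ of the sets form the required family. ∎
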